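# THE PRICE OF RECURSIVE REFINEMENT IN HAAR SERIES DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine the asymptotic loss in mean integrated absolute error when the nonrandom cell points of a histogram on $[0,1]$ may be added to but never moved. For a nonconstant absolutely continuous density, with the number of terms tuned to that density, the Haar series estimator loses at most a factor $1.063\ldots$ against the best equal cell width histogram. This factor is sharp. Splitting cells slightly off centre lowers it to $1.021\ldots$, and no nested partitions guarantee less. For the maximal risk over densities of variation at most $V$, however, the Haar series estimator is optimal among all nested histograms, and the factor is $\frac13(38-6\sqrt2)^{1/3}=1.030\ldots$.

*Keywords:* Haar series, histogram, nested partitions, mean integrated absolute error, bounded variation, convex order.

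## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $[0,1]$. Engel (1990) studied the Haar series estimator of $f$, a histogram in which each new term adds one cell point and leaves the old ones in place. He obtained the $L_1$ rate $n^{-1/3}$ for densities of bounded variation. For smooth densities his upper bound coefficient is about 4.22 times the one known for equal cells. We ask what keeping the old cell points really costs, and whether Haar's way of adding new ones is the best.

The answer depends on how the risk is measured. For a fixed density of bounded variation whose derivative is not zero almost everywhere, the best nested partitions lose exactly a factor $1.021\ldots$ against the best unrestricted ones (Theorem 2). For nonconstant absolutely continuous densities, one explicit sequence of cell points achieves this factor against equal cells, whereas the sharp factor for Haar's sequence is $1.063\ldots$ (Theorem 3). For the maximal risk under a bound on the variation, Haar's sequence cannot be beaten (Theorem 4). These factors are upper limits of ratios of risks, not of risk bounds. All partitions are nonrandom. As in Engel's Theorem 4, the smoothing may depend on $f$, or on the bound for its variation.

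Normal approximations to the $L_1$ risk for smooth densities are found in Devroye and Györfi (1985, Ch. 5) and Hall and Wand (1988). Kogure (1987) studied optimal unrestricted cells in $L_2$, and Hall and Nason (1997) examined the effect of confining wavelet estimators to integer resolution levels. The optimization of nested partitions goes back to de Bruijn and Erdős (1949), who treated the longest and the shortest cell; see Brethouwer et al. (2026) for recent work.

Closest to us is Li (2020). For asymptotically scale-invariant nested quantizers he found the optimal tradeoff between the number of cells and a power sum of their lengths. He identified the uniform law of the logarithmic length over one octave as extremal, and approached it by splitting in a fixed ratio close to $1:1$. The $L_1$ risk is not a combination of two power sums, and our partitions need not be scale-invariant. Theorem 1 therefore treats arbitrary refinements and every convex cost of the logarithmic length that tends to infinity at both ends. The minimax problem has a different solution and needs a separate argument.

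A *partition* $P$ consists of finitely many intervals, called cells. If $N_I$ observations fall in the cell $I$, the histogram $\hat f_n$ equals $N_I/(n|I|)$ there. Its risk is
$$R_n(f,P)=E\int_0^1|\hat f_n(t)-f(t)|\,dt .$$
A sequence $(P_n)$ is *nested* if $P_{n+1}$ equals or refines $P_n$. Given any sequence $(P_n)$, we write $I_n(t)$ for the cell of $P_n$ containing $t$, and
$$D_n(t)=\log\big(n^{1/3}|I_n(t)|\big).$$
The partition into $r$ equal cells is $\mathcal E_r$. For $r=2^m+k$ with $0\le k<2^m$, halving the first $k$ cells of $\mathcal E_{2^m}$ gives $\mathcal H_r$. The histogram on $\mathcal H_r$ is the Haar series estimator with $r$ terms. Throughout, $\ell=\log2$.

## 2. Recursively refined partitions of $[0,1]$

In this section $\psi:\mathbb R\to\mathbb R$ is convex and tends to $\infty$ at $\pm\infty$. Its least average over an octave is
$$\rho(\psi)=\min_u\frac1\ell\int_u^{u+\ell}\psi(v)\,dv .$$
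The first lemma says that no split is better than halving. It uses the crossing argument of Karlin and Novikoff (1963).

**Lemma 1.** *Let $0<a\le b$, $a+b=1$, $\alpha=\log(1/a)$ and $\beta=\log(1/b)$. Then $q=\psi-\rho(\psi)$ satisfies*
$$a\int_{u-\alpha}^uq+b\int_{u-\beta}^uq\ge0\qquad\text{for all }u. \tag{1}$$

**Proof.** The probability density $k=(a1_{[0,\alpha]}+b1_{[0,\beta]})/(a\alpha+b\beta)$ has mean
$$\bar v=\frac{a\alpha^2+b\beta^2}{2(a\alpha+b\beta)} .$$
As a function of $a\in[0,\frac12]$, the difference $a\alpha-b\beta$ is concave and vanishes at both ends. Hence $a\alpha\ge b\beta$. Also $\alpha-\ell\ge\ell-\beta\ge0$, because $4ab\le1$. Multiplying these inequalities gives $\bar v\ge\ell/2$.

Let $k_0$ be the uniform density on $[\bar v-\ell/2,\bar v+\ell/2]$. This interval lies in $[0,\infty)$, where $k$ is nonincreasing. So either $k=k_0$ a.e., or $\{k<k_0\}$ is a nondegenerate interval. In the second case let $A$ be the affine function that agrees with $v\mapsto\psi(u-v)$ at the ends of that interval. Then $(\psi(u-v)-A(v))(k(v)-k_0(v))\ge0$ a.e., and $\int A(k-k_0)=0$. In both cases
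$$\int\psi(u-v)k(v)\,dv\ge\int\psi(u-v)k_0(v)\,dv\ge\rho(\psi),$$
which is (1). $\square$

The normal approximation to the risk fails on very long and very short cells. We therefore need a lower bound that ignores such cells.

**Theorem 1.** *There are a continuous function $q\le\psi-\rho(\psi)$ with compact support and a constant $C$, both depending only on $\psi$, with the following property. Let $P_s$, $S\le s\le T$, be partitions of an interval $J$ that change finitely often, each time by refinement. Then*
$$\int_S^T\sum_{I\in P_s}|I|\,q(s+\log|I|)\,ds\ge-C|J| .$$
*In particular, the same integral with $\psi$ in place of $q$ is at least $(\rho(\psi)(T-S)-C)|J|$.*

**Proof.** Choose $K>0$ with $\psi\ge\rho(\psi)+1$ outside $[-K,K]$. Put $d=\rho(\psi)-\min\psi$ and $L=K+(2K+1)d+1$. Let $q=(\psi-\rho(\psi))\chi$, where $\chi$ is continuous with compact support, $0\le\chi\le1$, and $\chi=1$ on $[-L,L]$.

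This $q$ still satisfies (1). If $[u-\alpha,u]\subset[-L,L]$, use Lemma 1. If $[u-\alpha,u]$ misses $[-K,K]$, both integrands are nonnegative. Otherwise $[u-\alpha,u]$ contains $[K,L]$ or $[-L,-K]$. The first term of (1) is then at least $a(L-K-2Kd)\ge ad$, and the second is at least $-b\beta d\ge-ad$.

The function $W(u)=\int_{-\infty}^uq$ is bounded, and (1) reads
$$W(u)\ge aW(u+\log a)+bW(u+\log b).$$
Every refinement is a succession of splits into two parts. Hence $\Phi(s)=\sum_{I\in P_s}|I|W(s+\log|I|)$ can only jump downwards. Between jumps, $\Phi'$ is the integrand of the theorem. The integral is therefore at least $\Phi(T)-\Phi(S)\ge-2\|W\|_\infty|J|$. $\square$

**Corollary 1.** *Let $(P_n)$ be nested, $w\ge0$ integrable, and $\sigma$ real valued and measurable. Then*
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1n\int_0^1w(t)\,q(D_n(t)-\sigma(t))\,dt\ge0 .$$

**Proof.** First let $w$ be the indicator of an interval $J$ and let $\sigma$ be constant. Replace the cells by their intersections with $J$. This alters at most two of the cells meeting $J$. On either of them, the old and new integrands both vanish unless the intersection has length $O(n^{-1/3})$. So the integral changes by $O(n^{-1/3})$.

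Apply Theorem 1, using the $n$th partition while $\frac13\log n\le s+\sigma<\frac13\log(n+1)$. Since $q$ is uniformly continuous, this range of $s$ contributes $(3n)^{-1}\{\int_Jq(D_n-\sigma)+o(1)\}$. This proves the assertion in the special case, and addition gives it for step functions $w$ and $\sigma$.

In general, approximate $w$ in $L_1$ and $\sigma$ in measure. The resulting errors are small uniformly in $n$, because $q$ is bounded and uniformly continuous. $\square$

We now construct partitions that attain the bound asymptotically. Splitting a longest cell is the rule of Kakutani (1976), and the use of nearly equal parts follows Li (2020). We let the imbalance tend to zero, but so slowly that its squares are not summable.

**Definition 1.** Generation $0$ consists of $[0,1]$. Generation $j\ge1$ arises by splitting every interval of generation $j-1$ in the ratio $(1+\varepsilon_j):(1-\varepsilon_j)$, where $\varepsilon_j=1/(2\sqrt j)$. Let $\mathcal Q_1=\{[0,1]\}$. Obtain $\mathcal Q_{r+1}$ from $\mathcal Q_r$ by replacing its leftmost longest cell by the two children of that cell. Let $\mathcal Q(h)$ be the first $\mathcal Q_r$ with no cell longer than $h$.

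The histogram on $\mathcal Q_r$ is the $r$-term series estimator for an unbalanced Haar system in the sense of Girardi and Sweldens (1997). For $h<1$, the cell $I^h(t)$ of $\mathcal Q(h)$ containing $t$ is the earliest interval of the construction that contains $t$ and has length at most $h$. Its length exceeds $h/4$.

**Lemma 2.** *Let $F(t,v)$ be measurable in $t$ and continuous in $v\in[0,2\ell]$, with $\sup_v|F(t,v)|$ integrable. Then, as $h\to0$,*
$$\int_0^1F\Big(t,\log\frac h{|I^h(t)|}\Big)dt\to\int_0^1\frac1\ell\int_0^\ell F(t,v)\,dv\,dt .$$

**Proof.** We can approximate $F$ in $L_1([0,1];C[0,2\ell])$ by functions that are constant in $t$ on the intervals of one generation. So it suffices to take $t$ uniformly distributed on one such interval $J$ and to show that $\log(h/|I^h(t)|)$ is asymptotically uniform on $[0,\ell]$.

Let $e^{-S_j}$ be the length of the interval of generation $j$ containing $t$. Beyond the generation of $J$, the variables $\xi_j=S_j-S_{j-1}-\ell$ are independent. They equal $-\log(1\pm\varepsilon_j)$ with probabilities $(1\pm\varepsilon_j)/2$. Thus $|\xi_j|=O(j^{-1/2})$ and $E\xi_j=O(1/j)$. For an integer $k\ne0$,
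$$\big|Ee^{2\pi ik\xi_j/\ell}\big|^2=1-(1-\varepsilon_j^2)\sin^2\Big(\frac{\pi k}\ell\log\frac{1+\varepsilon_j}{1-\varepsilon_j}\Big).$$
The product over $j$ tends to zero, since $\sum\varepsilon_j^2=\infty$. Put $y=\log(1/h)$ and $m=\lfloor y/\ell\rfloor$. It follows that $S_m-y$ is asymptotically uniform modulo $\ell$.

Let $\tau$ be the first $j$ with $S_j\ge y$. Chebyshev's inequality gives $S_m-y=O_P(\log m)$. The increments of $S_j$ are at least $\log(4/3)$, so $\tau-m=O_P(\log m)$. Therefore
$$S_\tau-S_m-(\tau-m)\ell=O_P(m^{-1/2}\log m),$$
and $S_\tau-y=\log(h/|I^h(t)|)$ is also asymptotically uniform modulo $\ell$. Since $0\le S_\tau-y<\ell+\xi_\tau=\ell+o_P(1)$, the lemma follows. $\square$

## 3. Density estimation on nested partitions

Let $U$ be uniform on $[-\frac12,\frac12]$, and let $Z$ be an independent standard normal variable with density $\varphi$. Put
$$g(u)=E|e^uU+e^{-u/2}Z| .$$
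For $x,y>0$, the function $E|xU+yZ|$ is smooth, convex, nondecreasing in $x$ and strictly increasing in $y$. Hence $g$ is smooth and strictly convex. It tends to $\infty$ at $\pm\infty$, so there is a unique $u_0$ with $g(u_0)=g(u_0+\ell)$. Define
$$\gamma=\min g,\qquad\rho=\rho(g)=\frac1\ell\int_{u_0}^{u_0+\ell}g,\qquad\rho_H=g(u_0).$$
Termwise integration gives
$$g(u)=\pi^{-1/2}z^{-1/6}\sum_{k\ge0}\frac{(-z)^k}{k!\,(1-4k^2)},\qquad z=e^{3u}/8 .$$
The minimum lies at $z\approx0.691$, and $u_0$ corresponds to $z\approx0.2275$. Thus $\gamma\approx0.7296$, $\rho\approx0.7450$ and $\rho_H\approx0.7756$. The proofs do not use these numerical values.

For a density $f$ of bounded variation, let $f'$ be its almost everywhere derivative. Put
$$G_t(u)=E\big|f'(t)e^uU+\sqrt{f(t)}\,e^{-u/2}Z\big|,\qquad w=(f|f'|)^{1/3},\qquad B(f)=\int_0^1w .$$
Let $\sigma=\frac13\log(f/f'^2)$ where $w>0$, and $\sigma=0$ elsewhere. Then
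$$G_t(u)=w(t)\,g(u-\sigma(t))\qquad\text{if }w(t)>0. \tag{2}$$

We need two facts about a binomial $(n,p)$ variable $N$ with variance $v$:
$$\big|E|N-np+y|-E|\sqrt vZ+y|\big|\le1\quad(y\in\mathbb R),\qquad E|N-np|\ge\frac v{\sqrt{1+3v}}. \tag{3}$$
The first follows from the mean central limit theorem (Goldstein, 2010). That theorem says that, for independent copies of a variable $\xi$ with mean $0$ and variance $1$, the distribution function of the normalized sum is within $E|\xi|^3/\sqrt n$ of the normal one in $L_1$. The second follows from Hölder's inequality and $E(N-np)^4\le3v^2+v$.

With $p_I=\int_If$, we also have
$$E\int_I|\hat f_n-f|\ge\max\Big\{E|N_I/n-p_I|,\ \inf_c\int_I|f-c|\Big\}. \tag{4}$$
Write $e_n(I)=n^{1/3}|I|^{-1}E\int_I|\hat f_n-f|$, so that $n^{1/3}R_n(f,P_n)=\int_0^1e_n(I_n(t))\,dt$. The next two lemmas do not require nested partitions, and they also hold along subsequences.

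**Lemma 3.** *Let the density $f$ be differentiable at $t\in(0,1)$.*

(i) *If $D_n(t)$ is bounded, then $e_n(I_n(t))-G_t(D_n(t))\to0$.*

(ii) *If $w(t)>0$ and $|D_n(t)|\to\infty$, then $e_n(I_n(t))\to\infty$.*

**Proof.** Let $I=I_n(t)$ have length $h$ and midpoint $t_I$, and let $v=np_I(1-p_I)$.

(i) Taking $U$ independent of the sample,
$$e_n(I)=n^{1/3}E\Big|\frac{N_I-np_I}{nh}-\Big(f(t_I+hU)-\frac{p_I}h\Big)\Big| .$$
The inner bracket is $f'(t)hU+o(h)$, uniformly in $U$. By (3), replacing $N_I-np_I$ by $\sqrt vZ$ costs at most $n^{1/3}/(nh)\to0$. Finally, $n^{1/3}\sqrt v/(nh)=\sqrt{f(t)}\,e^{-D_n(t)/2}+o(1)$.

(ii) If $D_n(t)\to-\infty$, then $v\sim nhf(t)=o(n^{2/3})$. By (3) and (4),
$$e_n(I)\ge(f(t)+o(1))\,n^{1/3}(1+3v)^{-1/2}\to\infty .$$
Now let $D_n(t)\to+\infty$. There is a $\delta>0$ such that $\inf_c\int_J|f-c|\ge\delta|J|^2$ for all intervals $J\subset[0,1]$ containing $t$. For short $J$ this follows from $f'(t)\ne0$. Every longer $J$ contains a subinterval of a fixed short length that contains $t$, so the bound extends to it with a smaller $\delta$. By (4), $e_n(I)\ge\delta e^{D_n(t)}\to\infty$. $\square$

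**Lemma 4.** *Let $f$ be a density of bounded variation, and let $\mu$ be the variation measure of the singular part of $df$ on $(0,1)$. If $D_n(t)$ is bounded uniformly in $n$ and $t$, then*
$$-o(1)\le n^{1/3}R_n(f,P_n)-\int_0^1G_t(D_n(t))\,dt\le n^{1/3}\sum_{I\in P_n}|I|\,\mu(I^\circ)+o(1),$$
*where $I^\circ$ is the interior of $I$.*

**Proof.** The essential oscillation of $f$ on $I$ is at most $\int_I|f'|+\mu(I^\circ)$, and $E|N_I-np_I|\le(n|I|\sup f)^{1/2}$. Abbreviate $e_n(I_n(t))$ to $e_n$. For a suitable constant $C$, the functions
$$Y_n(t)=C\Big(1+|f'(t)|+\frac1{|I_n(t)|}\int_{I_n(t)}|f'|\Big)$$
therefore satisfy $G_t(D_n(t))\le Y_n(t)$ and $e_n\le Y_n(t)+n^{1/3}\mu(I_n(t)^\circ)$.

The $Y_n$ are uniformly integrable, because the cell averages are conditional expectations of $|f'|$. By Lemma 3(i), $\min(e_n,Y_n)-G_t(D_n)$ tends to zero a.e., hence in $L_1$. It remains to integrate $0\le e_n-\min(e_n,Y_n)\le n^{1/3}\mu(I_n(t)^\circ)$. $\square$

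**Theorem 2.** *For every density $f$ of bounded variation,*
$$\lim_{n\to\infty}n^{1/3}\inf_PR_n(f,P)=\gamma B(f),\qquad\min_{(P_n)\ \mathrm{nested}}\ \limsup_{n\to\infty}n^{1/3}R_n(f,P_n)=\rho B(f).$$
*Moreover, every nested sequence satisfies*
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{n^{1/3}R_n(f,P_n)}n\ge\rho B(f). \tag{5}$$

**Proof.** *Lower bounds.* Take $q$ from Theorem 1 with $\psi=g$. For any sequence of partitions and almost every $t$,
$$\liminf_n\big\{e_n(I_n(t))-w(t)\big(\rho+q(D_n(t)-\sigma(t))\big)\big\}\ge0 .$$
This is trivial if $w(t)=0$. Otherwise it follows from (2) and Lemma 3, applied along subsequences on which $D_n(t)$ is bounded or tends to $\pm\infty$. The expression in braces is bounded below by a constant multiple of $-w$. Fatou's lemma gives
$$n^{1/3}R_n(f,P_n)\ge\rho B(f)+\int_0^1w\,q(D_n-\sigma)-o(1).$$
For nested sequences, Corollary 1 now yields (5), and with it the lower bound for the upper limit. The same argument with $\gamma$ in place of $\rho+q$ gives the lower bound for unrestricted partitions.

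*Upper bounds.* Here a step function means a function $\eta$ that is constant on the (half-open) intervals of some generation of Definition 1. For large $n$, let $P_n(\eta)$ agree on each such interval $J$ with $\mathcal Q(n^{-1/3}e^{\eta(J)})$. Put $\bar G_t(u)=\ell^{-1}\int_0^\ell G_t(u-v)\,dv$. Lemmas 2 and 4 give
$$n^{1/3}R_n(f,P_n(\eta))\le\Lambda(\eta)+o(1),\qquad\Lambda(\eta)=\int_0^1\bar G_t(\eta(t))\,dt+\int e^\eta\,d\mu . \tag{6}$$
They apply equally to convergent sequences of step functions of a fixed generation. Hence (6) is uniform on bounded sets of such functions.

We claim that $\inf_\eta\Lambda(\eta)\le\rho B(f)$. Let $\eta^K=-K$ on a Lebesgue null Borel set carrying $\mu$, and elsewhere let $\eta^K(t)$ be the least minimizer of $\bar G_t$ on $[-K,K]$. Since $\inf_u\bar G_t(u)=\rho w(t)$, dominated convergence gives $\Lambda(\eta^K)\to\rho B(f)$ as $K\to\infty$. By martingale convergence, each $\eta^K$ is a bounded limit of step functions almost everywhere for $dt+d\mu$. This proves the claim.

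Choose step functions $\eta_k$ with $\Lambda(\eta_k)\le\rho B(f)+1/k$. Since $\Lambda$ is convex, the same bound holds on the segment from $\eta_k$ to $\eta_{k+1}$. Choose $n_1<n_2<\cdots$ increasing so fast that:

- for $n\ge n_k$ and every $\eta$ on this segment, $P_n(\eta)$ refines a fixed generation on which $\eta_k$ and $\eta_{k+1}$ are both constant, and the remainder in (6) is at most $1/k$;
- $\log(n_{k+1}/n_k)\ge3\|\eta_{k+1}-\eta_k\|_\infty$.

For $n_k\le n\le n_{k+1}$, let $\eta^{(n)}$ run along the segment linearly in $\log n$. Then $n^{-1/3}\exp\eta^{(n)}(t)$ is nonincreasing in $n$ for every $t$. So the partitions $P_n(\eta^{(n)})$, preceded by trivial ones for $n<n_1$, are nested. Their normalized risks have upper limit at most $\rho B(f)$.

Without nesting, divide each $J$ into $\lceil|J|n^{1/3}e^{-\eta(J)}\rceil$ equal cells. Lemma 4 gives (6) with $G_t$ in place of $\bar G_t$. The argument above shows that the infimum over $\eta$ is then at most $\gamma B(f)$. $\square$

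## 4. Comparison with equal cell width histograms

The partitions of Theorem 2 are adapted to $f$ locally. A series estimator has a fixed sequence of cell points, and only the number of terms is at our disposal. Its natural competitor is
$$R_n^=(f)=\inf_rR_n(f,\mathcal E_r).$$
The next lemma shows that an uneven choice of cell widths does most relative harm when $\sigma$ is constant. The proof is a variation diminishing argument (cf. Karlin, 1968).

**Lemma 5.** *Let $f$ be a nonconstant absolutely continuous density and put $G=\int_0^1G_t\,dt$. For a probability measure $\nu$ with compact support, let $G_\nu(u)=\int G(u+v)\,d\nu(v)$, and define $g_\nu$ likewise. Then*
$$\frac{\min G_\nu}{\min G}\le\frac{\min g_\nu}\gamma .$$

**Proof.** The function $G$ is positive, convex and tends to $\infty$ at $\pm\infty$, so the minima exist. Translate $\nu$ so that $g_\nu$ and $g$ have the same minimizer $u_*$, and put $\kappa=g_\nu(u_*)/\gamma$. We show that $g_\nu\le\kappa g$ everywhere. By (2) the same inequality then holds for $G_t$ when $w(t)>0$. It extends to $w(t)=0$ by continuity in the pair $(f(t),f'(t))$. Integration gives $G_\nu\le\kappa G$, which proves the lemma.

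Let $\Psi(x)=E|xU+Z|$. Then $\Psi'(0)=0$ and
$$\Psi''(x)=4\int_0^{1/2}z^2\varphi(xz)\,dz,\qquad\Psi(x)-x\Psi'(x)=2E\varphi(xU)\to0\quad(x\to\infty).$$
Let $\omega$ be the image of the signed measure $\nu-\kappa\delta_0$ under $v\mapsto e^{3v/2}$. With $x=e^{3u/2}$ we have $g_\nu(u)-\kappa g(u)=e^{-u/2}\Delta(x)$, where $\Delta(x)=\int y^{-1/3}\Psi(xy)\,d\omega(y)$. Consequently
$$\Delta''(x)=4\int_0^\infty z^2\varphi(xz)k(z)\,dz,\qquad k(z)=\int_{y>2z}y^{-4/3}\,d\omega(y).$$

We first show that $\{x>0:\Delta''(x)<0\}$ is an interval. The measure $\omega$ is nonnegative away from $1$. So $k$ is nonincreasing on $(0,\frac12)$ and nonnegative on $(\frac12,\infty)$. If $k\ge0$ a.e., the set is empty. Otherwise $\{k<0\}$ is an interval with endpoints $z_1<\frac12$ and $\frac12$. Given $0<x_1<x_2<x_3$, choose $a,b>0$ such that
$$a\frac{\varphi(x_1z)}{\varphi(x_2z)}+b\frac{\varphi(x_3z)}{\varphi(x_2z)}-1$$
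vanishes at both endpoints. This is possible because one quotient increases and the other decreases. The expression is convex in $z^2$, so its product with $k$ is nonnegative a.e. Hence $\Delta''(x_2)\le a\Delta''(x_1)+b\Delta''(x_3)$, and the set is an interval.

At $x_*=e^{3u_*/2}$ we have $\Delta=\Delta'=0$. Together with the behaviour of $\Psi$ at $0$ and $\infty$, this gives
$$\int_0^{x_*}\Delta''(x)\,dx=0,\qquad\int_{x_*}^\infty x\Delta''(x)\,dx=0 .$$
If the analytic function $\Delta''$ vanishes identically, so does $\Delta$. Otherwise $\Delta''$ takes negative values on both sides of $x_*$, and its interval of negativity contains $x_*$. It follows that $\Delta'(x)=\int_0^x\Delta''\ge0$ for $x<x_*$, and that
$$x^2\big(\Delta(x)/x\big)'=\int_{x_*}^xy\Delta''(y)\,dy\le0\qquad\text{for }x>x_* .$$
Thus $\Delta\le0$ on both sides of $x_*$. $\square$

**Theorem 3.** *For every nonconstant absolutely continuous density $f$ there are nondecreasing sequences $r(n)$ and $r'(n)$ such that*
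$$\limsup_n\frac{R_n(f,\mathcal H_{r(n)})}{R_n^=(f)}\le\frac{\rho_H}\gamma=1.063\ldots,\qquad\limsup_n\frac{R_n(f,\mathcal Q_{r'(n)})}{R_n^=(f)}\le\frac\rho\gamma=1.021\ldots.$$
*For $f(t)=3t^2$, no sequence of partitions into dyadic intervals improves on the first constant, and no nested sequence of partitions improves on the second.*

**Proof.** If $\log(n^{1/3}/r)$ stays bounded, Lemma 4 gives
$$n^{1/3}R_n(f,\mathcal E_r)=G\big(\log(n^{1/3}/r)\big)+o(1).$$
If it tends to $\pm\infty$, the left side tends to $\infty$ by Lemma 3(ii) and Fatou's lemma, because $w>0$ on a set of positive measure. Hence $n^{1/3}R_n^=(f)\to\min G$.

Let $\nu$ be uniform on $[-\ell,0]$ and let $u$ minimize $G_\nu$. By Lemmas 2 and 4, $n^{1/3}R_n(f,\mathcal Q(e^un^{-1/3}))\to\min G_\nu$. Since $\min g_\nu=\rho$, Lemma 5 gives the second inequality.

For the first, choose $u_1$ with $G(u_1)=G(u_1+\ell)$. Then $G'(u_1)\le0\le G'(u_1+\ell)$, so some probability measure $\nu$ on $\{0,\ell\}$ has $G_\nu'(u_1)=0$. For this measure $\min G_\nu=G(u_1)$ and $\min g_\nu\le g_\nu(u_0)=\rho_H$. By Lemma 5 and convexity, $G\le(\rho_H/\gamma)\min G$ on $[u_1,u_1+\ell]$. For large $n$, let $r(n)$ be the power of two with $\log(n^{1/3}/r(n))\in(u_1,u_1+\ell]$. Then $\mathcal H_{r(n)}=\mathcal E_{r(n)}$, and the first inequality follows.

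For $f(t)=3t^2$ the function $\sigma$ is constant a.e., so $\min G=\gamma B(f)$. Theorem 2 gives the assertion about nested sequences. For dyadic intervals, take sample sizes $n_j$ with $\log(n_j^{1/3}2^{-j})-\sigma\to u_0$. Along them, $D_{n_j}(t)-\sigma$ lies within $o(1)$ of the set $u_0+\ell\mathbb Z$, on which $g\ge\rho_H$. Lemma 3 and Fatou's lemma give $\liminf_jn_j^{1/3}R_{n_j}(f,P_{n_j})\ge\rho_HB(f)$. $\square$

## 5. The maximal risk under bounded variation

Fix $V>0$. Let $R_n^*(P)$ be the supremum of $R_n(f,P)$ over all densities whose variation on $[0,1]$ is at most $V$. Put
$$h_n=\Big(\frac2{\pi V^2n}\Big)^{1/3},\qquad a_n=\frac{Vh_n}2=\Big(\frac V{4\pi n}\Big)^{1/3},\qquad c(x)=x+\frac2{\sqrt x}.$$
The convex function $c$ has minimum $c(1)=3$. For $x_0=(2-\sqrt2)^{2/3}$,
$$c(x_0)=c(2x_0)=c_0:=(38-6\sqrt2)^{1/3}.$$

The mean absolute deviation of $f$ from its average on a cell is at most half its oscillation there. By (3) and the Cauchy–Schwarz inequality, for $r=O(n^{1/3})$,
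$$R_n^*(\mathcal E_r)\le\frac V{2r}+\sqrt{\frac{2r}{\pi n}}+\frac rn=a_n\Big\{c\Big(\frac1{rh_n}\Big)+o(1)\Big\}. \tag{7}$$

In the next two lemmas, $(P_n)$ is a sequence with $R_n^*(P_n)=O(n^{-1/3})$. Let $M_n$ be the length of the $\lceil\log n\rceil$th longest cell of $P_n$. Call a cell $I$ of $P_n$ *regular* if $n^{-1/2}\le|I|\le M_n$, and put
$$m_n=\frac{M_n}{h_n},\qquad s_n=\sqrt{M_n}\sum_{I\ \mathrm{regular}}\sqrt{|I|}.$$

**Lemma 6.** *These quantities are defined for large $n$. The irregular cells have total length $o(1)$, so that $s_n\ge1-o(1)$. Furthermore,*
$$R_n^*(P_n)/a_n\ge m_n+2s_n/\sqrt{m_n}-o(1).$$

**Proof.** Let $f=1\pm\min(1,V/4)$ on the two halves of a longest cell, and $f=1$ elsewhere. By (4), that cell has length $O(n^{-1/3})$. So $M_n$ is defined for large $n$, and the cells longer than $M_n$ have total length $O(n^{-1/3}\log n)$.

Next let $f=1$. By (3) and (4), a cell shorter than $n^{-1/2}$ contributes at least a constant times $|I|n^{-1/4}$ to the risk. Such cells therefore have total length $O(n^{-1/12})$. The bound on $s_n$ follows because $\sqrt{M_n|I|}\ge|I|$ for regular cells.

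Among the $\lceil\log n\rceil$ longest cells, two have midpoints $t_1<t_2$ with $t_2-t_1=o(1)$. Consider the density
$$f=1-\tfrac V2(t_2-t_1)+\tfrac V2\,1_{[t_1,t_2]} .$$
By (4), each of these two cells contributes at least $VM_n/4$ to the risk. By (3) and (4), every other regular cell contributes at least $(1-o(1))\sqrt{2|I|/(\pi n)}$, uniformly in $I$. The sum of these square roots is thus $O(n^{-1/3})$, and the two omitted ones are $O(n^{-2/3})$. Hence
$$R_n^*(P_n)\ge\frac{VM_n}2+\sqrt{\frac2{\pi n}}\,\frac{s_n}{\sqrt{M_n}}-o(n^{-1/3}).$$
Divide by $a_n$ and use $\sqrt{2/(\pi n)}=2a_n\sqrt{h_n}$. $\square$

The next lemma shows that the long cells cannot be shortened by a moderate factor unless the partition is uneven before or after the change. Write $b(\theta)=\sqrt\theta+\sqrt{1-\theta}$.

**Lemma 7.** *Suppose also that $(P_n)$ is nested, and fix $\lambda\ge0$. Let $n'>n$ be such that $\theta=M_{n'}/M_n\in[\frac12,1)$ and*
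$$(1+\lambda)/\sqrt\theta\ge b(\theta)+\lambda . \tag{8}$$
*Then, as $n\to\infty$ and uniformly in such $n'$,*
$$s_{n'}/\sqrt\theta+\lambda s_n\ge b(\theta)+\lambda-o(1).$$

**Proof.** Take a regular cell of $P_n$, of length $yM_n$. Let the regular cells of $P_{n'}$ inside it have lengths $y_iM_n$, and put $z=y-\sum y_i$. Then $y\le1$ and $y_i\le\theta$. We claim that
$$\sum_i\sqrt{y_i}+\lambda\sqrt y\ge(b(\theta)+\lambda)y-2\sqrt{zy}. \tag{9}$$

If $y\le\theta$, the left side is at least $((1+\lambda)y-z)/\sqrt\theta$. Then (9) follows from (8) and $z/\sqrt\theta\le2\sqrt{zy}$.

If $y>\theta$, add two pieces of size $z/2$ to the $y_i$. All pieces are now at most $\theta$, and their sum is $y\le2\theta$. Concavity of the square root gives
$$\sum_i\sqrt{y_i}+\sqrt{2z}\ge\sqrt\theta+\sqrt{y-\theta}.$$
The function $\sqrt\theta+\sqrt{y-\theta}+\lambda\sqrt y-(b(\theta)+\lambda)y$ is concave on $[\theta,1]$. It is nonnegative at $y=\theta$ by (8), and zero at $y=1$. Since $\sqrt{2z}\le2\sqrt{zy}$, (9) follows again.

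Multiply (9) by $M_n$ and sum over the regular cells of $P_n$. By Lemma 6, $M_n\sum y=1-o(1)$ and $M_n\sum z=o(1)$. The Cauchy–Schwarz inequality gives $M_n\sum\sqrt{zy}=o(1)$. $\square$

**Theorem 4.** *For every $V>0$,*
$$\inf_PR_n^*(P)\sim\inf_rR_n^*(\mathcal E_r)\sim\Big(\frac{27V}{4\pi n}\Big)^{1/3},$$
*and*
$$\min_{(P_n)\ \mathrm{nested}}\ \limsup_{n\to\infty}\frac{R_n^*(P_n)}{\inf_PR_n^*(P)}=\frac{(38-6\sqrt2)^{1/3}}3=1.030\ldots.$$
*The minimum is attained by the Haar series estimator whose number of terms is, for large $n$, the power of two $r(n)$ with $x_0<1/(r(n)h_n)\le2x_0$.*

**Proof.** The upper bounds follow from (7). The unrestricted lower bound $(3-o(1))a_n$ follows from Lemma 6 and the inequality $m+2s/\sqrt m\ge3s^{2/3}$.

Suppose that a nested sequence has $\limsup R_n^*(P_n)/a_n<c_0$. By Lemma 6 there is a $\delta>0$ such that, for all large $n$,
$$m_n+2s_n/\sqrt{m_n}\le c_0-\delta . \tag{10}$$
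Since $s_n\ge1-o(1)$, the $m_n$ eventually stay in a compact subinterval of $(x_0,2x_0)$. Also $s_n\le(c_0/3)^{3/2}<1.046$.

On $[0.5,0.8]$ we have $b'\ge-0.56$, so $(1+\lambda)/\sqrt\theta-b(\theta)$ decreases there when $\lambda\ge0.6$. Checking the right endpoints shows that (8) holds for $\lambda=2$ on $[0.64,0.8]$, and for $\lambda=0.6$ on $[0.5,0.64]$.

*Step 1: for large $n$ and all $n'>n$, the ratio $\theta=M_{n'}/M_n$ lies outside $[0.64,0.8]$.* Otherwise Lemma 7 with $\lambda=2$ would give
$$b(\theta)-1.046/\sqrt\theta\le0.092+o(1).$$
But the left side is concave, equals $0.0925$ at $\theta=0.64$, and exceeds $0.17$ at $\theta=0.8$.

*Step 2: for infinitely many $n$, $\theta=M_{n+1}/M_n\in[0.5,0.64]$.* Fix a large $n_1$. Since $M_n\to0$, there is a first index $n+1>n_1$ with $M_{n+1}\le0.8M_{n_1}$. By Step 1, $M_{n+1}<0.64M_{n_1}$, while $M_n>0.8M_{n_1}$. Hence $\theta<0.8$, and Step 1 improves this to $\theta<0.64$. Finally, $\theta>\frac12$ for large $n$, because $h_{n+1}/h_n\to1$ and the $m_n$ stay in a compact subinterval of $(x_0,2x_0)$.

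*Step 3.* Take $n$ as in Step 2, and put $m=m_n$ and $\lambda=0.6$. Then $m_{n+1}=\theta m+o(1)$. Add (10) at $n+1$ to $\lambda$ times (10) at $n$. Lemma 7 gives
$$(1+\lambda)(c_0-\delta)\ge\theta m+\frac{2b(\theta)}{\sqrt m}+\lambda c(m)-o(1).$$
The sum of the first two terms on the right is concave in $\theta$. It is larger at $0.64$ than at $0.5$, because
$$0.14\,m^{3/2}>0.14(2-\sqrt2)>2(\sqrt2-1.4).$$
It is therefore at least its value at $\theta=0.5$, which is $c(m/2)$.

The convex function $c(m/2)+\lambda c(m)$ has derivative $(9-8\sqrt2)/20<0$ at $m=2x_0$. For $m\le2x_0$ it is thus at least $c(x_0)+\lambda c(2x_0)=(1+\lambda)c_0$. We obtain $c_0-\delta\ge c_0-o(1)$, a contradiction. $\square$

## 6. Final remarks

(1) Off-centre splitting does not serve both criteria. For partitions $\mathcal Q(h)$ with $h$ of order $n^{-1/3}$, Lemma 2 gives $s_n\to2(\sqrt2-1)/\ell$. By Lemma 6, their maximal risk exceeds the best one by an asymptotic factor of at least $(2(\sqrt2-1)/\ell)^{2/3}=1.126\ldots$. A fixed smooth density averages over the cell widths, while a least favourable density puts its jumps in the longest cells.

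(2) Theorem 1 is not tied to the $L_1$ error. The usual expansion of the mean integrated squared error leads to $\psi(u)=e^{-u}+\frac12e^{2u}$, for which $\rho(\psi)/\min\psi=3^{1/3}/(2\log2)=1.040\ldots$. For scale-invariant quantizers this constant corresponds to the case $p=2$ of Corollary 11 in Li (2020).

(3) Our lower bounds do not cover cell points chosen from the data, and we have not treated multivariate densities.
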